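\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\FS}[1]{\|#1\|_{\mathrm{F}}^2}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{\bf Deterministic Feature Selection for $k$-means Clustering:\\ A One-Pass Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Boutsidis and Magdon-Ismail on feature selection for $k$-means clustering.
Given a $k$-partition of the data and any $r>k$, their deterministic algorithm finds $r$ rescaled
features on which every $\gamma$-approximate clustering is within a factor
$1+4\gamma/(1-\sqrt{k/r})^2$ of the given one. The known proof rests on spectral sparsification
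with moving barriers. We give a short, self-contained proof of the same bound, with a faster
algorithm. Each feature is examined at most once and is either deleted or reweighted. The analysis
of this pass consists of the Sherman--Morrison formula and a telescoping sum.
\end{abstract}

\section{Introduction}

This paper is concerned with clustering high dimensional points after discarding most of their
coordinates. Boutsidis and Magdon-Ismail~\cite{BM13} showed that $O(k)$ coordinates, chosen
deterministically and rescaled, are enough to match any given $k$-means clustering up to a constant
factor in cost. Their argument has two parts. An elementary structural bound reduces the problem to
sparsifying a decomposition of the identity. The sparsification, which is the difficult part, is
quoted from~\cite{BDM14} and uses the barrier method of Batson, Spielman and
Srivastava~\cite{BSS12}.

The barrier method builds the selection in $r$ rounds, and most of its effort goes into proving that
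in each round \emph{some} feature is acceptable. We avoid this existence question. We start with all
the features and go through them in any order. For \emph{every} feature, either deleting it raises a
certain potential only slightly, or keeping it with a moderate weight lowers the potential by at
least one. The potential is nonnegative, so few features are kept. This gives the following.

\begin{itemize}
\item {\bf Supervised Feature Selection (Theorem~\ref{thm:sup}).}
We prove the main theorem of~\cite{BM13}, with the same constant and for the same range $k<r<n$.
For $m$ points with $n$ features, the running time drops from $O(mn\min\{m,n\}+rk^2n)$ to $O(mnk)$.
\item {\bf Unsupervised Feature Selection (Theorem~\ref{thm:unsup}).}
The other deterministic theorem of~\cite{BM13} needed a second sparsification lemma with two
barriers. Here it follows from the same pass.
\item {\bf Sparsification in One Pass (Lemma~\ref{lem:pass}).}
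This is the new argument. It replaces both of the deterministic sparsification lemmas quoted
in~\cite{BM13}, and we prove it in full.
\end{itemize}

\subsection{Background}

Let $\cP=\{a_1,\dots,a_m\}$ be points in $\R^n$. A $k$-partition $\cS$ divides them into $k$
non-empty clusters, so $k\le m$. If $\mu(a_i)$ is the mean of the cluster containing $a_i$, the cost
of $\cS$ is
\[
\cF(\cP,\cS)=\sum_{i=1}^m\|a_i-\mu(a_i)\|_2^2 .
\]
We write $\cF_{opt}$ for the least cost of a $k$-partition of $\cP$. As in~\cite{BM13}, a feature
selection algorithm chooses $r$ coordinates and may multiply each of them by a scalar, producing
points $\hat\cP$ in $\R^r$. For $\gamma\ge1$, a $k$-partition $\cS_{out}$ is a
\emph{$\gamma$-approximation on $\hat\cP$} if
\[
\cF(\hat\cP,\cS_{out})\le\gamma\,\cF(\hat\cP,\cS)\qquad\text{for every $k$-partition }\cS .
\]
The aim is to bound $\cF(\cP,\cS_{out})$, the cost of such a partition on the original points.
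Running times count operations on real numbers, also as in~\cite{BM13}.

\section{Statement of the main results}

\subsection{Supervised Feature Selection}

In the supervised problem the algorithm is handed a partition, and the selected features must allow
a clustering of comparable cost to be recovered.

\begin{theorem}\label{thm:sup}
Given $m$ points $\cP$ in $\R^n$, a $k$-partition $\cS_{in}$, and an integer $r$ with $k<r<n$, a
deterministic $O(mnk)$ time algorithm selects $r$ rescaled features $\hat\cP$ with the following
property. For every $\gamma\ge1$ and every $\gamma$-approximation $\cS_{out}$ on $\hat\cP$,
\[
\cF(\cP,\cS_{out})\le\left(1+\frac{4\gamma}{(1-\sqrt{k/r})^2}\right)\cF(\cP,\cS_{in}).
\]
\end{theorem}

Since $k\le\min\{m,n\}$, this contains the supervised theorem of~\cite[Section~2.1]{BM13}, including
its running time. Their existence result follows by taking $\cS_{in}$ optimal, $\gamma=1$ and
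$r=\lceil100k/\eta^2\rceil$ (if $r\ge n$, use all the features).

\begin{corollary}
For every $\cP$, $k$ and $0<\eta\le1$, there are $O(k/\eta^2)$ rescaled features such that any
optimal $k$-partition on these features costs at most $(5+\eta)\cF_{opt}$ on $\cP$.
\end{corollary}

\subsection{Unsupervised Feature Selection}

When no partition is supplied, the benchmark is $\cF_{opt}$.

\begin{theorem}\label{thm:unsup}
Given $m$ points $\cP$ in $\R^n$, a number of clusters $k$, and an integer $r$ with $k<r<n$, a
deterministic $O(mn\min\{m,n\})$ time algorithm selects $r$ rescaled features $\hat\cP$ with the
following property. For every $\gamma\ge1$ and every $\gamma$-approximation $\cS_{out}$ on $\hat\cP$,
\[
\cF(\cP,\cS_{out})\le\left(1+4\gamma\,\frac{1+n/r}{(1-\sqrt{k/r})^2}\right)\cF_{opt}.
\]
\end{theorem}

The version in~\cite[Section~2.2]{BM13} has the larger numerator $(1+\sqrt{n/r})^2$ and an additional
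$O(rk^2n)$ term in the running time.

\subsection{Discussion}

The shortest earlier route to the bound of Theorem~\ref{thm:sup} that we know combines the
structural bound of~\cite{BM13} with a recent treatment of the lower barrier, such
as~\cite[Section~4]{DC23} or~\cite[Lemmas~17 and~18]{CDKU26}. Each round of that method needs four
steps.
\begin{enumerate}
\item[(i)] Bound the least eigenvalue through the potential, so that the barrier can be moved.
\item[(ii)] Use the Sherman--Morrison formula to score each vector by its ability to repair the
potential after the move.
\item[(iii)] Bound the sum of the scores from below, by comparing the inverses before and after the
move and applying Cauchy--Schwarz to traces of their products.
\item[(iv)] Average the scores against the costs to show that an acceptable vector exists.
\end{enumerate}
Our proof retains only the Sherman--Morrison computation. The barrier never moves, which removes (i)
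and (iii). Any vector may be processed next, which removes (iv). No search is made, so the selection
takes $O(k^2n)$ time rather than $O(rk^2n)$.

The structural bound (Lemma~\ref{lem:struct}) is due to~\cite{BM13}; we include a short proof that
avoids pseudo-inverses. That paper also has a third, randomized theorem, which adds random sampling
to the unsupervised algorithm. We do not reprove it.

\section{Preliminaries}

\subsection{Notation and Rank-One Updates}

We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm and $e_j$ for the $j$th standard basis
vector. For symmetric matrices, $M\succeq N$ means that $M-N$ is positive semidefinite, and
$M\succ0$ means that $M$ is positive definite.

Let $B\succ0$, let $x=v\T B^{-1}v$, and suppose that $1+tx>0$. Then
\begin{equation}\label{eq:sm}
B+tvv\T\succ0
\qquad\text{and}\qquad
(B+tvv\T)^{-1}=B^{-1}-\frac{t}{1+tx}\,B^{-1}vv\T B^{-1}.
\end{equation}
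The first claim holds because every eigenvalue of $B^{-1/2}(B+tvv\T)B^{-1/2}$ is $1$ or $1+tx$. The
second is the Sherman--Morrison formula, which is checked by multiplying out.

\subsection{Matrix Form of $k$-means}

Let $A\in\R^{m\times n}$ have rows $a_1\T,\dots,a_m\T$. For a $k$-partition $\cS$, let
$\Pi\in\R^{m\times m}$ be the orthogonal projection onto the $k$-dimensional space of vectors that
are constant on each cluster. Multiplication by $\Pi$ replaces each row by the mean of its cluster,
so
\[
\cF(\cP,\cS)=\FS{A-\Pi A}.
\]
We call $A-\Pi A$ the \emph{residual} of $\cS$.

A selection of features is described by weights $w_1,\dots,w_n\ge0$, exactly $r$ of which are
nonzero. Its \emph{selection matrix} $W\in\R^{n\times r}$ has a column $\sqrt{w_j}\,e_j$ for each
nonzero $w_j$, and $\hat\cP$ consists of the rows of $AW$. For any $M$ with $n$ columns, and any $V$
with rows $v_1\T,\dots,v_n\T$,
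\begin{equation}\label{eq:W}
\FS{MW}=\sum_j w_j\|Me_j\|_2^2,
\qquad
V\T WW\T V=\sum_j w_jv_jv_j\T .
\end{equation}

\subsection{Spectral Sparsification in One Pass}

Each feature is given a price $p_j$ per unit of weight. The two theorems will use different prices.

\begin{lemma}\label{lem:pass}
Let $k<r<n$ and $\epsilon=\sqrt{k/r}$. Let $V\in\R^{n\times k}$ have orthonormal columns and rows
$v_1\T,\dots,v_n\T$. Let $p_1,\dots,p_n\ge0$ satisfy $\sum_jp_j\le(1-\epsilon)r$. In $O(k^2n)$ time,
Algorithm~1 finds weights $w_j\ge0$, exactly $r$ of them nonzero, such that
\[
\text{\rm(a)}\ \ \sum_jw_jv_jv_j\T\succeq(1-\epsilon)I;
\qquad
\text{\rm(b)}\ \ \sum_jp_jw_j\le r;
\qquad
\text{\rm(c)}\ \ p_jw_j\le p_j+1\ \text{ for all }j.
\]
\end{lemma}

\begin{framed}
\noindent{\bf Algorithm 1:} {\sf OnePass}$(V,p,r)$ (Lemma~\ref{lem:pass})

\smallskip\noindent
Set $w_1=\dots=w_n=1$. Throughout, $B=\sum_iw_iv_iv_i\T-(1-\epsilon)I$ for the current weights.

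\smallskip\noindent
Visit $j=1,2,\dots$ in turn, and return $w$ as soon as $n-r$ indices have been deleted:
\begin{enumerate}
\item Compute $x=v_j\T B^{-1}v_j$ and $y=\sum_{i>j}(v_i\T B^{-1}v_j)^2$.
If $x<1$, let $\Delta=\dfrac{y}{1-x}-x$.
\item If $x\ge1$, \emph{keep} $j$ with $w_j=1$.
\item If $x<1$ and $\Delta\le p_j$, \emph{delete} $j$ by setting $w_j=0$.
\item If $x<1$ and $\Delta>p_j$, \emph{keep} $j$ with $w_j=1+1/\Delta$.
\end{enumerate}
\end{framed}

\begin{proof}
We follow the potential
\[
\Phi=\sum_{i\text{ not yet visited}}v_i\T B^{-1}v_i .
\]
Since $\sum_iv_iv_i\T=I$, at the start $B=\epsilon I\succ0$ and $\Phi=k/\epsilon=\epsilon r$. Suppose
that the visit to $j$ changes $w_j$ from $1$ to $1+t$, where $1+tx>0$. The term of $j$ leaves the
sum. By~\eqref{eq:sm}, $B$ stays positive definite and the total change in $\Phi$ is
\[
-x-\frac{ty}{1+tx}.
\]
We have $1+tx>0$ in each of the three cases, and the changes are as follows.
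\begin{itemize}
\item Step 2 has $t=0$, and the change is $-x\le-1$.
\item Step 3 has $t=-1$, and the change is $-x+y/(1-x)=\Delta\le p_j$.
\item Step 4 has $t=1/\Delta>0$, and the change is $-x-y/(\Delta+x)=-x-(1-x)=-1$.
\end{itemize}
So $B\succ0$ at all times, which gives (a) and also $\Phi\ge0$. Let $K$ and $D$ be the sets of
indices kept and deleted so far. Adding up the changes gives
$0\le\Phi\le\epsilon r+\sum_{j\in D}p_j-|K|$. As $\epsilon r+\sum_jp_j\le r$, we get
\begin{equation}\label{eq:count}
|K|+\sum_{j\notin D}p_j\le r .
\end{equation}
In particular, at most $r$ visits keep their index. Hence $n-r$ deletions occur within the $n$
available visits, and the algorithm stops with exactly $r$ nonzero weights.

A kept index has $p_jw_j\le p_j+1$, because $\Delta>p_j$ in Step~4. An unvisited index has
$p_jw_j=p_j$, and a deleted one has $p_jw_j=0$. This proves (c). Summing these three bounds and
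using~\eqref{eq:count} proves (b).

For the running time, maintain the $k\times k$ matrices $B^{-1}$ and $\Sigma=\sum_{i>j}v_iv_i\T$.
With $z=B^{-1}v_j$ we have $x=v_j\T z$ and $y=z\T\Sigma z$. Each matrix needs at most one rank-one
update per visit, by~\eqref{eq:sm}, so a visit takes $O(k^2)$ time.
\end{proof}

\section{A structural bound for the clustering error}

The next lemma, a form of the bound in~\cite[Section~4]{BM13}, explains the use of property~(a). If
the selection does not shrink a subspace lying close to the data, then only two residuals remain to
be controlled.

\begin{lemma}\label{lem:struct}
Let $V\in\R^{n\times k}$ have orthonormal columns, and let $E=A-AVV\T$. Let $W\in\R^{n\times r}$
satisfy $V\T WW\T V\succeq(1-\epsilon)I$, where $\epsilon<1$. Let $R$ be the residual of any
$k$-partition. If $\cS_{out}$ is a $\gamma$-approximation on the rows of $AW$, then
\[
\cF(\cP,\cS_{out})\le\FS{E}+\frac{2\gamma}{1-\epsilon}\left(\FS{RW}+\FS{EW}\right).
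\]
\end{lemma}

\begin{proof}
Let $Q=I-\Pi_{out}$, where $\Pi_{out}$ is the projection associated with $\cS_{out}$. We have
$QA=QAVV\T+QE$ and $EV=0$. Since $Q$ is an orthogonal projection, Pythagoras' theorem gives
\[
\cF(\cP,\cS_{out})=\FS{QAV}+\FS{QE}\le\FS{QAV}+\FS{E}.
\]
Applying the hypothesis on $W$ to each row of $QAV$,
\[
(1-\epsilon)\FS{QAV}\le\FS{QAVV\T W}=\FS{QAW-QEW}\le2\FS{QAW}+2\FS{EW}.
\]
Finally, $\FS{QAW}$ and $\FS{RW}$ are the costs of the two partitions on the rows of $AW$, so
$\FS{QAW}\le\gamma\FS{RW}$. The lemma follows because $\gamma\ge1$.
\end{proof}

\section{Proofs of Main Theorems}

In both proofs, $\epsilon=\sqrt{k/r}$ and $W$ is the selection matrix of the weights returned by
{\sf OnePass}. By Lemma~\ref{lem:pass}(a) and~\eqref{eq:W}, it satisfies the hypothesis of
Lemma~\ref{lem:struct}.

\subsection{Proof of Theorem~\ref{thm:sup}}

Algorithm~2 prices each feature by its share of the two residuals.

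\begin{framed}
\noindent{\bf Algorithm 2:} {\sf Supervised Selection} (Theorem~\ref{thm:sup})

\smallskip\noindent
{\bf Input:} $A$, a $k$-partition $\cS_{in}$, and $r$.\quad
{\bf Output:} $r$ rescaled columns of $A$.
\begin{enumerate}
\item Find $V\in\R^{n\times k}$ with orthonormal columns whose span contains the $k$ cluster means
of $\cS_{in}$.
\item Let $R$ be the residual of $\cS_{in}$, and let $E=A-AVV\T$.
\item Let $c_j=\|Re_j\|_2^2+\|Ee_j\|_2^2$ and $c=\sum_jc_j$. Set $p_j=(1-\epsilon)r\,c_j/c$, or
$p_j=0$ if $c=0$.
\item Run {\sf OnePass}$(V,p,r)$ and return $AW$.
\end{enumerate}
\end{framed}

Write $F=\cF(\cP,\cS_{in})=\FS{R}$. The span of $V$ contains $\mu(a_i)$, so the distance from $a_i$
to this span is at most $\|a_i-\mu(a_i)\|_2$. Hence $\FS{E}\le F$ and $c\le2F$. By~\eqref{eq:W} and
Lemma~\ref{lem:pass}(b),
\[
\FS{RW}+\FS{EW}=\sum_jc_jw_j\le\frac{c}{1-\epsilon}\le\frac{2F}{1-\epsilon},
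\]
and this also holds trivially when $c=0$. Lemma~\ref{lem:struct} now gives
\[
\cF(\cP,\cS_{out})\le F+\frac{4\gamma}{(1-\epsilon)^2}\,F,
\]
which is the claimed bound.

It remains to count operations. The means, $R$, the prices and the output take $O(mn)$ time. A
Householder QR factorization of the $n\times k$ matrix of means gives $V$ in $O(k^2n)$ time, whatever
the rank of that matrix. Forming $E$ takes $O(mnk)$ time, and {\sf OnePass} takes $O(k^2n)$. Since
$k\le m$, the total is $O(mnk)$. \qed

\subsection{Proof of Theorem~\ref{thm:unsup}}

Now the residual to be controlled is unknown, so Algorithm~3 gives every feature the same price.

\begin{framed}
\noindent{\bf Algorithm 3:} {\sf Unsupervised Selection} (Theorem~\ref{thm:unsup})

\smallskip\noindent
{\bf Input:} $A$, $k$, and $r$.\quad
{\bf Output:} $r$ rescaled columns of $A$.
\begin{enumerate}
\item Let the columns of $V\in\R^{n\times k}$ be $k$ leading right singular vectors of $A$.
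\item Set $p_j=(1-\epsilon)r/n$ for all $j$.
\item Run {\sf OnePass}$(V,p,r)$ and return $AW$.
\end{enumerate}
\end{framed}

Let $E=A-AVV\T$, and let $R=A-\Pi A$ be the residual of an optimal partition, which is used only in
the analysis. The truncated singular value decomposition $AVV\T$ is a best Frobenius norm
approximation to $A$ of rank at most $k$ (the Eckart--Young theorem). Since $\Pi A$ has rank at most
$k$, we have $\FS{E}\le\FS{R}=\cF_{opt}$. By Lemma~\ref{lem:pass}(c),
\[
w_j\le1+\frac{n}{(1-\epsilon)r}\le\frac{1+n/r}{1-\epsilon}\qquad\text{for all }j.
\]
Therefore~\eqref{eq:W} gives
\[
\FS{RW}+\FS{EW}\le\frac{1+n/r}{1-\epsilon}\cdot2\cF_{opt},
\]
and Lemma~\ref{lem:struct} yields the bound. As in~\cite{BM13}, the singular value decomposition is
charged $O(mn\min\{m,n\})$ time. This dominates the other steps. \qed

\section{Related work}

Provable feature selection for $k$-means began with randomized algorithms that sample
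$\Omega(k\log k)$ features~\cite{BMD09,BZMD15}. The two theorems proved here come from~\cite{BM13},
as do the structural bound and the idea of controlling the sum of the two residuals by a single
constraint. Cohen, Elder, Musco, Musco and Persu~\cite{CEMMP15} later obtained a factor $1+\eta$
with $O(k/\eta^2)$ features, deterministically and without supervision. Their guarantee is stronger
when $r/k$ is large. It is built on the method of~\cite{BSS12} and does not address $r$ close to $k$.
Our choice of the span of the cluster means, in place of singular vectors, is similar in spirit to
the splitting of $A$ along an optimal clustering in their analysis of random projections.

The inverse of a shifted Gram matrix, tracked by the Sherman--Morrison formula, is the central device
of~\cite{BSS12}, and we have borrowed it. Up to scaling, conclusions (a) and (b) of
Lemma~\ref{lem:pass} are those of the spectral--Frobenius lemma of Boutsidis, Drineas and
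Magdon-Ismail~\cite{BDM14}; our contribution is the proof and the algorithm. Dolbeault and
Chkifa~\cite{DC23} and Kozyrev and Osinsky~\cite{KO25} work with a single moving barrier. Chkifa,
Dolbeault, Krieg and Ullrich~\cite{CDKU26} give a compact and more general treatment of the lemmas
of~\cite{BDM14}, in which the upper potential is a trace weighted by a fixed matrix. These three
papers sharpen $k$ to $k-1$ in the spectral bound, and~\cite{KO25} already implies a slightly better
constant than that of Theorem~\ref{thm:unsup}, with $O(rk^2n)$ selection time. All three obtain
these bounds by moving the barrier and averaging over the vectors. A different, variational proof of
two-sided sparsification is due to Friedland~\cite{Fri26}; it is existential and has a large
constant.

The algorithm closest in form to ours is the Online-BSS algorithm of Cohen, Musco and
Pachocki~\cite{CMP16}. It also visits each vector once, either discards or rescales it, and never
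violates its spectral bounds. It is randomized, its size is bounded in expectation, and that bound
carries a logarithmic factor which is unavoidable online. Our pass is offline: its potential is a
sum over the vectors still to come, in the manner of the method of conditional expectations. Starting
from the full set and deleting vectors is also the strategy of the greedy removal algorithms of de
Hoog and Mattheij~\cite{dHM07} and Avron and Boutsidis~\cite{AB13}, which search for the next
deletion and do not reweight. We have not found in earlier work the deterministic rule of
Algorithm~1, in which the cost $\Delta$ of deleting a vector determines the weight $1+1/\Delta$ that
pays for keeping it.

\begin{thebibliography}{99}

\bibitem{AB13}
H.~Avron and C.~Boutsidis.
Faster subset selection for matrices and applications.
\emph{SIAM J. Matrix Anal. Appl.}, 34(4), 2013. arXiv:1201.0127.

\bibitem{BSS12}
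J.~Batson, D.~A. Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers.
\emph{SIAM J. Comput.}, 41(6):1704--1721, 2012.

\bibitem{BDM14}
C.~Boutsidis, P.~Drineas, and M.~Magdon-Ismail.
Near-optimal column-based matrix reconstruction.
\emph{SIAM J. Comput.}, 43(2):687--717, 2014. arXiv:1103.0995.

\bibitem{BM13}
C.~Boutsidis and M.~Magdon-Ismail.
Deterministic feature selection for $k$-means clustering.
\emph{IEEE Trans. Inform. Theory}, 59(9), 2013. arXiv:1109.5664.

\bibitem{BMD09}
C.~Boutsidis, M.~W. Mahoney, and P.~Drineas.
Unsupervised feature selection for the $k$-means clustering problem.
In \emph{NIPS}, 2009.

\bibitem{BZMD15}
C.~Boutsidis, A.~Zouzias, M.~W. Mahoney, and P.~Drineas.
Randomized dimensionality reduction for $k$-means clustering.
\emph{IEEE Trans. Inform. Theory}, 61(2), 2015. arXiv:1110.2897.

\bibitem{CDKU26}
A.~Chkifa, M.~Dolbeault, D.~Krieg, and M.~Ullrich.
Constructive discretization and approximation in reproducing kernel Hilbert spaces.
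arXiv:2602.18719, 2026.

\bibitem{CEMMP15}
M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco, and M.~Persu.
Dimensionality reduction for $k$-means clustering and low rank approximation.
In \emph{STOC}, 2015. arXiv:1410.6801.

\bibitem{CMP16}
M.~B. Cohen, C.~Musco, and J.~Pachocki.
Online row sampling.
In \emph{APPROX/RANDOM}, 2016. arXiv:1604.05448.

\bibitem{dHM07}
F.~R. de~Hoog and R.~M.~M. Mattheij.
Subset selection for matrices.
\emph{Linear Algebra Appl.}, 422, 2007.

\bibitem{DC23}
M.~Dolbeault and M.~A. Chkifa.
Randomized least-squares with minimal oversampling and interpolation in general spaces.
arXiv:2306.07435, 2023.

\bibitem{Fri26}
O.~Friedland.
Variational sparsification, functional Helly theorems, and distance to the cube.
arXiv:2610.36917, 2026.

\bibitem{KO25}
I.~Kozyrev and A.~Osinsky.
Subset selection for matrices in spectral norm.
arXiv:2507.20435, 2025.

\end{thebibliography}

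\end{document}
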